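# The Number of Distinguishable Lines in the DC Unit Commitment Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—The unit commitment (UC) problem has two flow constraints per line and time slot, and its strengthened semidefinite programming (SDP) relaxation multiplies these constraints in pairs. This paper asks how many of the lines are really different, as seen from the generators. Consider a connected DC network with positive susceptances, and measure the distance between two lines by the capacity-weighted mean absolute difference of their shift factors. We prove that, for $0<\varepsilon\le1$, the lines can be divided into at most $225/\varepsilon^2$ groups of diameter at most $\varepsilon$. This bound does not depend on the number of buses, lines or generators. Its order is best possible, even for planar networks with two generators. If a fixed number $r$ of lines may fail without islanding, the sharp order becomes $\varepsilon^{-(2r+2)}$. In the absence of outages, it follows that $O(\varepsilon^{-2})$ flow constraints per time slot imply all the others, together with their products in the strengthened SDP, up to an overload of $\varepsilon/2$ times the total generation capacity. Some instances require $\Omega(\varepsilon^{-1})$ constraints for this guarantee. If the overload is instead measured relative to the rating of each line, the number required can be exponential in the number of generators.**

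## NOMENCLATURE

*A. Abbreviations*

- PTDF: Power Transfer Distribution Factor
- RLT: Reformulation-Linearization Technique
- SDP: Semidefinite Programming
- UC: Unit Commitment

*B. Constants*

- $n_b,n_l,n_g,t_0$: Numbers of buses, lines, generators and time slots
- $\mathbf H$, $\mathbf h_\ell$: PTDF matrix and its row for line $\ell$
- $\mathbf C_g$: Matrix assigning generators to buses
- $S$, $\mu_j$: Total generation capacity and its share at bus $j$
- $r$: Largest number of simultaneous line outages

*C. Functions*

- $\|\cdot\|$: Capacity-weighted $\ell_1$ seminorm
- $N_r(\varepsilon)$: Worst-case number of groups

*D. Variables*

- $x_{i;t}$, $p_{i;t}$: Status and output of generator $i$ at time $t$
- $\mathbf w$, $\mathbf W$: Vector of decisions and its lifted matrix

## I. Introduction

The unit commitment (UC) problem selects the generators to run, and their outputs, so that demand is met at least cost without overloading a line. In the DC model, the network enters only through the matrix of power transfer distribution factors (PTDFs), also called shift factors. Each line contributes one row to this matrix, and each contingency contributes a new set of rows.

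Fattahi *et al.* [1] strengthen the SDP relaxation of UC by multiplying all pairs of linear constraints, following the reformulation-linearization technique (RLT) [2]. After they remove redundant products, about $2n_l^2$ products of flow constraints remain for a single time slot. Their experiments also indicate that a product cannot be discarded merely because its two lines are far apart. This suggests looking at the rows of the PTDF matrix instead of at the map: *how many essentially different rows can a network have?*

### A. Related Works

Many flow constraints are redundant in practice. Zhai *et al.* [3], Ardakani and Bouffard [4], and Madani *et al.* [5] give procedures for detecting them. Roald and Molzahn [6] and Awadalla and Bouffard [7] extend screening to varying demand. On the conic side, Madani *et al.* [8] design a scalable SDP relaxation for scheduling, and Guo *et al.* [9] use SDP relaxations of UC for pricing.

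The existing tools leave the above question open:

- Screening procedures act on a given instance. We are not aware of a network-independent polynomial bound on the number of constraints that they need to retain.
- A convex body of unit diameter in $\mathbb R^k$ can be approximated within $\varepsilon$ by $O_k(\varepsilon^{-(k-1)/2})$ halfspaces [10]. This exponent is optimal for general bodies, and for UC it grows with the number of generators.
- In a radial network, the PTDF matrix is totally unimodular and its rows are signed indicators of subtrees. The counting and packing theorems of Heller [11] and Haussler [12] then apply. The real-valued rows of a meshed network do not have this form.
- Kron reduction [13] gives an equivalent network on the generator buses, but it does not retain the flows of the eliminated lines.

### B. Contributions

We determine the worst-case number of distinguishable rows up to a constant factor. For DC networks with positive susceptances, and in the capacity-weighted distance, it is $\Theta(\varepsilon^{-2})$ at resolution $\varepsilon$. Thus the rows are no more numerous than the points of a two-dimensional grid, however many generators there are. Each permitted line outage adds exactly two to the exponent.

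We then obtain a screened version of the strengthened SDP whose size has a bound independent of $n_b$ and $n_l$. Its error is an additive change of the line ratings.

The proof uses two classical tools. One is Kron reduction. The other is the expansion of network determinants over spanning trees, which goes back to Kirchhoff and underlies the transfer-current theorem [14]. The new step is to reduce the network onto the ends of a well-separated family of lines, and then to charge the flows of these lines to the branch point of a random spanning tree.

*Notations:* Bold letters denote vectors and matrices, and $\ge$ is entrywise. Positive semidefiniteness is written $\succeq0$. Rows of $\mathbf H$ are written as column vectors, and $h_\ell(j)$ is the entry of $\mathbf h_\ell$ at bus $j$.

## II. Problem Formulation

Throughout, a *network* is a finite connected graph with positive line susceptances, a fixed orientation of each line, and a reference bus $0$. Parallel lines are allowed. The entry $H_{\ell j}=h_\ell(j)$ is the DC flow on line $\ell$ when one unit is injected at bus $j$ and withdrawn at bus $0$.

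A *contingency* is a set $O$ of at most $r$ lines, possibly empty, whose removal leaves the network connected. For $\ell\notin O$, let $\mathbf h_\ell^O$ be the PTDF row of $\ell$ after the removal. The case $r=0$ is the model of [1].

Let $\mathbf p_t$ and $\mathbf d_t$ be the output and demand vectors at time $t$. Assume that $0\le p_{i;\min}\le p_{i;\max}$ and $S=\sum_i p_{i;\max}>0$. The linear constraints of UC are

$$0\le x_{i;t}\le1,\qquad p_{i;\min}x_{i;t}\le p_{i;t}\le p_{i;\max}x_{i;t},\tag{1}$$

$$\pm(\mathbf h_\ell^O)^\top(\mathbf C_g\mathbf p_t-\mathbf d_t)\le f_\ell^O+\Delta,\tag{2}$$

together with power balance and any linear ramping and minimum up- and down-time constraints. Here $f_\ell^O$ is a line rating. The parameter $\Delta$ shifts all ratings and is zero in the original problem.

Write these constraints as $\mathbf M\mathbf w\ge\mathbf m$. The UC problem also requires binary statuses, while its continuous relaxation does not. The RLT relaxation adds to the continuous relaxation the constraints

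$$\mathbf M\mathbf W\mathbf M^\top-\mathbf m\mathbf w^\top\mathbf M^\top-\mathbf M\mathbf w\mathbf m^\top+\mathbf m\mathbf m^\top\ge0\tag{3}$$

and $W_{kk}=w_k$ for every status coordinate $k$, where $\mathbf W$ is symmetric. The strengthened SDP further requires $\mathbf W\succeq\mathbf w\mathbf w^\top$. Our results concern feasible sets, so the objective is arbitrary.

For a probability vector $\boldsymbol\mu$ on the buses, define

$$\|\mathbf u\|=\sum_j\mu_j|u(j)|.\tag{4}$$

For UC, we take $\mu_j$ to be the generation capacity at bus $j$ divided by $S$. An **$\varepsilon$-grouping** is a partition of the rows $\mathbf h_\ell^O$ in which any two rows of the same group are at distance at most $\varepsilon$. Let $N_r(\varepsilon)$ be the supremum, over all networks and all $\boldsymbol\mu$, of the least number of groups.

**Remark 1.** *There is no dimension-free bound for general matrices with entries in $[-1,1]$. Under uniform weights, $\{-1,1\}^k$ contains $2^{\Omega(k)}$ vectors at mutual distances greater than $1/2$. Even the finiteness of $N_0(\varepsilon)$ therefore depends on the network structure.*

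## III. Grouping and Screening of Flow Constraints

This section presents the constructions and their guarantees. The theorems and proofs are collected in the Appendix.

### A. Skeleton of a Network

Fix $\eta>0$ and scan the lines in nonincreasing order of $\|\mathbf h_\ell\|$. Select line $\ell$ if $\|\mathbf h_\ell\|>\eta$ and

$$\min_{|\lambda|\le1}\|\mathbf h_\ell-\lambda\mathbf h_k\|>\eta\quad\text{for every previously selected line }k.\tag{5}$$

We call the selected set $\mathcal K$ an **$\eta$-skeleton**. Each test in (5) minimizes a convex piecewise linear function of one variable, so the construction takes polynomial time. Every row of $\mathbf H$ is within $\eta$ of zero or of some $\lambda\mathbf h_k$ with $k\in\mathcal K$ and $|\lambda|\le1$.

The central estimate, proved in Theorem 1, is

$$\sum_{\ell\in\mathcal K}\|\mathbf h_\ell\|\le1+\frac6\eta.\tag{6}$$

In geometric terms, all rows lie within $\eta$ of a union of segments through the origin whose total length is $O(1+1/\eta)$.

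### B. Number of Groups

Cutting these segments into short pieces gives a grouping. Theorem 2 shows that, for $r\ge0$ and $0<\varepsilon\le1$,

$$\left\lfloor\frac1{9(r+1)\varepsilon}\right\rfloor^{2r+2}\le N_r(\varepsilon)\le\left(\frac{15(r+1)}{\varepsilon}\right)^{2r+2}.\tag{7}$$

The grouping depends on the network and the capacities. It does not depend on demands, ratings or costs.

### C. Screened Strengthened SDP Relaxation

Take an $\varepsilon$-grouping that meets the upper bound in (7). For each group, time slot and sign in (2), retain one constraint with the smallest slack at $\mathbf p_t=\mathbf p_{\max}/2$. This point need not be feasible. Delete the other flow constraints, and form (3) from the constraints that remain. We call the result the **screened model**.

Let $\mathcal F(\Delta)$ be the feasible set of UC, or of any of its three relaxations in Section II. Let $\mathcal F^{\rm s}(\Delta)$ be its screened counterpart. Theorem 3 gives

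$$\mathcal F(\Delta)\subseteq\mathcal F^{\rm s}(\Delta)\subseteq\mathcal F(\Delta+\varepsilon S/2).\tag{8}$$

For $\Delta=0$, the screened strengthened SDP gives a valid lower bound for UC. This bound is at least as strong as that of the full strengthened SDP with ratings raised by $\varepsilon S/2$. For $\Delta=-\varepsilon S/2$, every point of the screened model satisfies all the original flow limits.

When $r=0$, at most $450/\varepsilon^2$ flow constraints remain per time slot. For one time slot, the number of products of flow constraints is then $O(\varepsilon^{-4})$, whatever the value of $n_l$.

**Remark 2.** *Suppose that generation is located at $k$ buses, each with capacity at most $P$, and let $0<\tau\le1$. For $r=0$, taking $\varepsilon=\tau/k$ shows that $O(k^2/\tau^2)$ constraints per time slot enforce every limit within $\tau P/2$. The exponent does not grow with $k$, in contrast to general convex approximation.*

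## IV. Case Studies

Three explicit families show the limits of the above results. In the last two, there is one time slot, no intertemporal restriction, and $p_{i;\min}=0$.

### A. Tapped Feeders

Fix an integer $n\ge1$ and a large number $\Lambda$. Put $s_k=\frac12+\frac{k-1}{2n}$ for $k=1,\dots,n$.

For each $q=0,\dots,r$, join a bus $a_q$ to the reference bus by a feeder with $n^2$ sections in series. Starting from $a_q$, index the sections by $(j,k)\in\{1,\dots,n\}^2$ in lexicographic order. Section $(j,k)$ consists of a *main line* and a parallel *companion*, with the following susceptances:

| | Main line | Companion |
|---|---|---|
| Feeder $0$ | $\Lambda s_k$ | $\Lambda(1-s_k)$ |
| Feeder $q\ge1$ | $\Lambda$ | $(1-s_k)/s_k$ |

Join a further bus $b_q$ to the upstream end of each section $(j,1)$ of feeder $q$ by a *tap* of susceptance $1/\Lambda$. For $q\ge1$, join $a_q$ to $a_0$ by a *bypass* of susceptance $1$. Place equal generators at the $2r+2$ buses $a_q,b_q$.

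This network is planar. For large $\Lambda$, the index $j$ controls the share of the power from $b_q$ that reaches a section, and $k$ controls how the power divides there. These two parameters per feeder give the lower bound in (7).

### B. A Star

Connect $n_g\ge2$ generators of capacity $1$ to a central bus with demand $1$, using separate lines of rating $1/2$. If the export limit of one generator is omitted, that generator can serve the entire demand. All other constraints hold, and its line is overloaded by $1/2$.

This overload exceeds $\varepsilon S/2$ whenever $n_g<1/\varepsilon$. Hence any selection of constraints satisfying (8) must retain $\Omega(1/\varepsilon)$ of them in the worst case.

### C. Weak Lines

Let $n_g$ be even. Connect $n_g$ generator buses to the reference bus by lines of unit susceptance. Give each generator bus capacity $2$ and demand $1$. Choose a set $\Sigma\subseteq\{-1,1\}^{n_g}$ of vectors with zero sum such that

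$$|\boldsymbol\sigma^\top\boldsymbol\sigma'|\le n_g/4\quad\text{for distinct }\boldsymbol\sigma,\boldsymbol\sigma'\in\Sigma.\tag{9}$$

For each $\boldsymbol\sigma\in\Sigma$, add two buses. Join the first to the generator buses with $\sigma_i=1$, and the second to those with $\sigma_i=-1$. Join the first to the second by a line $\ell_{\boldsymbol\sigma}$. All added lines have a small susceptance $\gamma$. Rate each $\ell_{\boldsymbol\sigma}$ at $2\gamma n_g/(3(n_g+4))$, and all other lines at $n_g$.

Theorem 4 shows that exponentially many limits may be needed in this network, even to keep every flow below twice its rating. The additive tolerance in (8) therefore cannot be replaced by a percentage of each rating.

## V. Conclusion and Future Works

In the capacity-weighted distance, a DC network with positive susceptances has $O(\varepsilon^{-2})$ distinguishable lines. With a fixed number $r$ of non-islanding outages, it has $O(\varepsilon^{-2r-2})$ distinguishable rows. Both orders are attained. As a result, the size of the strengthened SDP can be bounded independently of the network, at the price of an additive rating tolerance.

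The sharpness concerns the number of groups. For the number of *retained constraints* when $r=0$, we have only proved that the worst case lies between the orders $\varepsilon^{-1}$ and $\varepsilon^{-2}$. The constants are also too large to predict savings on small benchmark systems, and the procedure has not been tested numerically. Closing the gap and treating AC networks are left for future work.

## Appendix

Two standard facts are used below.

**(F1) Unit transfers.** Power flows from higher to lower angles, so a unit transfer between two buses decomposes into paths from the source to the sink. Consequently, no line carries more than one unit, and the absolute flows on the lines at the sink sum to one.

**(F2) Kron reduction [13].** Let $\mathbf L$ be the Laplacian of a network. Divide the buses into a kept set $R$, containing the reference bus and at least one other bus, and an eliminated set $I$. Then
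$$\mathbf L_{RR}-\mathbf L_{RI}\mathbf L_{II}^{-1}\mathbf L_{IR}$$
is the Laplacian of a connected network on $R$. This network can be represented by the original lines within $R$, together with additional lines of positive susceptance. The columns of $-\mathbf L_{RI}\mathbf L_{II}^{-1}$ are probability vectors. Injecting the column of bus $j\in I$ into the reduced network produces the same angles on $R$ as injecting one unit at $j$ in the original network.

Call two distinct lines *adjacent* if they share a bus.

**Lemma 1.** *For any two buses $i,j$ of a network,*
$$\sum_{\{e,e'\}\ \mathrm{adjacent}}|H_{ei}H_{e'j}-H_{ej}H_{e'i}|\le3.\tag{10}$$

*Proof.* The sum vanishes unless $0,i,j$ are distinct. Delete the zero column of $\mathbf H$ at the reference bus. Let $\mathbf B$ be the bus-line incidence matrix without its reference row, and let $\boldsymbol\Gamma$ be the diagonal matrix of susceptances. Then
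$$\mathbf H=\boldsymbol\Gamma\mathbf B^\top(\mathbf B\boldsymbol\Gamma\mathbf B^\top)^{-1},\qquad\mathbf B\mathbf H=\mathbf I.$$

Fix $e,e'$. Obtain $\mathbf B'$ from $\mathbf B$ by replacing rows $i$ and $j$ with the unit row vectors of $e$ and $e'$. All other rows of $\mathbf B'\mathbf H$ agree with the identity matrix, so $\det(\mathbf B'\mathbf H)$ is the minor in (10).

A maximal square submatrix $\mathbf B_T$ has determinant $\pm1$ if its lines $T$ form a spanning tree, and zero otherwise. Let $\gamma_T$ be the product of the susceptances in $T$. By the Cauchy–Binet formula,
$$\det(\mathbf B'\mathbf H)=\frac{\det(\mathbf B'\boldsymbol\Gamma\mathbf B^\top)}{\det(\mathbf B\boldsymbol\Gamma\mathbf B^\top)}=\frac{\sum_T\gamma_T\det(\mathbf B'_T\mathbf B_T^{-1})}{\sum_T\gamma_T},$$
where the sums run over spanning trees. The determinant indexed by $T$ is the same minor for the network $T$ alone, with zero flow assigned to lines outside $T$. The weights do not depend on $e,e'$. By the triangle inequality, it suffices to prove (10) for a tree.

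In a tree, the paths between $0$, $i$ and $j$ form three legs, possibly empty, that meet at one bus. The pair $(H_{ei},H_{ej})$ equals $\pm(1,1)$, $\pm(1,0)$ and $\pm(0,1)$ on the respective legs, and vanishes elsewhere. A minor is nonzero only for lines on different legs, and then it has absolute value one. Such lines are adjacent only if both touch the meeting bus. There are at most three such pairs. □

Define the weighted area of two vectors by
$$\omega(\mathbf u,\mathbf v)=\sum_{i,j}\mu_i\mu_j\,|u(i)v(j)-u(j)v(i)|.$$
The next lemma says that no vector is nearly parallel to two separated rows.

**Lemma 2.** *If $\|\mathbf v\|\le\|\mathbf u\|$, then every vector $\mathbf g$ satisfies*
$$\|\mathbf g\|\min_{|\lambda|\le1}\|\mathbf v-\lambda\mathbf u\|\le2\omega(\mathbf g,\mathbf u)+\omega(\mathbf g,\mathbf v).$$

*Proof.* The case $\|\mathbf g\|=0$ is immediate, so normalize to $\|\mathbf g\|=1$. Put
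$$\alpha=\sum_i\mu_i\operatorname{sign}(g(i))u(i),\qquad\beta=\sum_i\mu_i\operatorname{sign}(g(i))v(i).$$
The identity
$$u(j)-\alpha g(j)=\sum_i\mu_i\operatorname{sign}(g(i))\big(g(i)u(j)-g(j)u(i)\big)$$
gives $\|\mathbf u-\alpha\mathbf g\|\le\omega(\mathbf g,\mathbf u)$. Likewise, $\|\mathbf v-\beta\mathbf g\|\le\omega(\mathbf g,\mathbf v)$. Moreover,
$$|\beta|\le\|\mathbf v\|\le\|\mathbf u\|\le|\alpha|+\omega(\mathbf g,\mathbf u).$$
Hence some $\lambda\in[-1,1]$ satisfies $|\beta-\lambda\alpha|\le\omega(\mathbf g,\mathbf u)$. The claim follows from
$$\mathbf v-\lambda\mathbf u=(\mathbf v-\beta\mathbf g)+(\beta-\lambda\alpha)\mathbf g-\lambda(\mathbf u-\alpha\mathbf g).\qquad\square$$

**Theorem 1.** *For every network, every probability vector $\boldsymbol\mu$ and every $\eta>0$, an $\eta$-skeleton satisfies (6).*

*Proof.* Assume that $\mathcal K$ is nonempty.

*Step 1: Reduction.* Replace each $\ell\in\mathcal K$ by three lines in series, each with three times its susceptance. This changes no flow caused by injections at the original buses. Give the name $\ell$ to the middle line. The selected lines now have $2|\mathcal K|$ distinct endpoints, none of which is the reference bus.

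Apply (F2), keeping only these endpoints and the reference bus. Keep each middle line separate from any new line parallel to it. Let $\mathbf H'$ be the PTDF matrix of the reduced network.

A unit injection at an original bus $j$ becomes a probability vector $\boldsymbol\pi^j$ on the kept buses. For $j=0$, take the unit mass at the reference bus. For each line $e$ of the reduced network, define a vector indexed by the original buses:
$$g_e(j)=\sum_v\pi^j_vH'_{ev}.$$
Since the angles at the kept buses are preserved, $\mathbf g_\ell=\mathbf h_\ell$ for $\ell\in\mathcal K$.

*Step 2: Total area.* For any lines $e,e'$ of the reduced network,
$$g_e(i)g_{e'}(j)-g_e(j)g_{e'}(i)=\sum_{u,v}\pi^i_u\pi^j_v\big(H'_{eu}H'_{e'v}-H'_{ev}H'_{e'u}\big).$$
Apply Lemma 1 to the reduced network, and average first over $u,v$ and then over $i,j$. This yields
$$\sum_{\{e,e'\}\ \mathrm{adjacent}}\omega(\mathbf g_e,\mathbf g_{e'})\le3.\tag{11}$$

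*Step 3: Flow between selected lines.* Every line of the reduced network is of exactly one of three types:

1. It joins the two endpoints of one selected line.
2. It touches the reference bus.
3. It joins endpoints of two different selected lines.

Let $\mathcal X$ be the set of lines of type 3. Suppose that $e\in\mathcal X$ touches $\ell$ and $k$, where $k$ was selected first. Then $\|\mathbf h_\ell\|\le\|\mathbf h_k\|$, so (5) and Lemma 2 give
$$\eta\|\mathbf g_e\|\le2\big(\omega(\mathbf g_e,\mathbf g_k)+\omega(\mathbf g_e,\mathbf g_\ell)\big).$$
Both $\{e,k\}$ and $\{e,\ell\}$ are adjacent pairs. No pair is used twice as $e$ varies, because $\mathcal X$ and $\mathcal K$ are disjoint. By (11),
$$\sum_{e\in\mathcal X}\|\mathbf g_e\|\le6/\eta.\tag{12}$$

*Step 4: Conservation.* Let $v$ be an endpoint of $\ell\in\mathcal K$. All lines parallel to $\ell$ carry flow in the same direction as $\ell$. Conservation of power at $v$ therefore implies
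$$|h_\ell(j)|\le\pi^j_v+\sum_{\substack{e\text{ at }v\\ \text{of type 2 or 3}}}|g_e(j)|.$$
Sum over the $2|\mathcal K|$ endpoints, and average over $j$ with weights $\mu_j$. The injections contribute at most one. Each line of type 2 is counted once, and these lines contribute at most one in total by (F1). Each line of type 3 is counted twice. Thus (12) gives
$$2\sum_{\ell\in\mathcal K}\|\mathbf h_\ell\|\le2+\frac{12}\eta.\qquad\square$$

**Theorem 2.** *The bounds (7) hold for every integer $r\ge0$ and every $0<\varepsilon\le1$. The lower bound holds already for planar networks with $2r+2$ equal generators. For fixed $r$, a grouping that meets the upper bound can be found in polynomial time.*

*Proof. Upper bound.* Take an $\eta$-skeleton with $\eta=\varepsilon/(4(r+1))$. For each $k\in\mathcal K$, divide the segment $\{\lambda\mathbf h_k:|\lambda|\le1\}$ into $\lceil\|\mathbf h_k\|/\eta\rceil$ equal pieces. Each piece has length at most $2\eta$. Since $\|\mathbf h_k\|>\eta$, there are at most $2\|\mathbf h_k\|/\eta$ pieces.

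Let $\mathcal Z$ consist of zero and the midpoints of all pieces. By Theorem 1,
$$|\mathcal Z|\le1+\frac2\eta+\frac{12}{\eta^2}\le\frac{201(r+1)^2}{\varepsilon^2}\le\left(\frac{15(r+1)}\varepsilon\right)^2.$$
For every line $\ell$ and every $|\lambda|\le1$, the vector $\lambda\mathbf h_\ell$ is within $\eta$ of zero or of one of the segments. It is therefore within $2\eta$ of $\mathcal Z$.

Now fix a contingency $O$. Restrict the pre-outage flow to the surviving lines. The restriction is still induced by angles, but it lacks the transfer that each $e\in O$ carried from its tail to its head. Routing these transfers through the surviving network gives the post-outage flow. Hence
$$\mathbf h_\ell^O=\mathbf h_\ell+\sum_{e\in O}\lambda_e\mathbf h_e,$$
where $\lambda_e$ is the flow on $\ell$ under a unit transfer between the ends of $e$ in the surviving network. By (F1), $|\lambda_e|\le1$.

Pad this sum with zeros to $r+1$ terms, and approximate each term by a point of $\mathcal Z$ within $2\eta$. This assigns to the row a tuple in $\mathcal Z^{r+1}$ whose sum is within $2\eta(r+1)=\varepsilon/2$ of it. Rows with the same tuple are at distance at most $\varepsilon$, so there are at most $|\mathcal Z|^{r+1}$ groups. Each tuple can be read from the coefficients $\lambda_e$ and the minimizers in (5). For fixed $r$ there are polynomially many rows, which proves the claim on running time.

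*Lower bound.* Let $n=\lfloor1/(9(r+1)\varepsilon)\rfloor$, and assume that $n\ge1$. Use the network of Section IV-A, with feeder lines oriented toward the reference bus. Choose a section $(j_q,k_q)$ on each feeder. For $q\ge1$, remove its main line. The companions keep the network connected. Monitor the main line of the chosen section of feeder $0$.

Inject one unit at a generator bus and let $\Lambda\to\infty$. By (F1), the angle difference across each surviving main line is $O(1/\Lambda)$. Angles therefore tend to zero on feeder $0$ and downstream of every outage. Upstream of the outage on feeder $q$, all angles differ from that of $a_q$ by $O(1/\Lambda)$. The angle of $a_q$ is bounded, since its bypass carries at most one unit.

It follows that the flows on the taps of each $b_q$ differ from one another by $O(1/\Lambda)$. In the limit, each tap carries $1/n$ of the injection at $b_q$. Power that enters upstream of the outage on feeder $q$ leaves through the bypass and the companion, in the ratio $1:(1-s_{k_q})/s_{k_q}$. The bypass thus carries the fraction $s_{k_q}$, which then passes along feeder $0$. Finally, the monitored line carries the fraction $s_{k_0}$ of the flow through its section.

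The entries of the monitored row consequently converge to
$$h(a_0)=s_{k_0},\qquad h(b_0)=s_{k_0}\frac{j_0}n,$$
$$h(a_q)=s_{k_0}s_{k_q},\qquad h(b_q)=s_{k_0}s_{k_q}\frac{j_q}n\qquad(q\ge1).$$

Consider two different choices of sections. If their indices $k_0$ differ, their entries at $a_0$ differ by at least $1/(2n)$. Otherwise, if some $k_q$ differs, their entries at $a_q$ differ by at least $1/(4n)$. In the remaining case some $j_q$ differs, and their entries at $b_q$ differ by at least $1/(4n)$.

The $n^{2r+2}$ limiting rows are thus at mutual distances at least
$$\frac1{2r+2}\cdot\frac1{4n}\ge\frac98\varepsilon.$$
For sufficiently large finite $\Lambda$, all these distances exceed $\varepsilon$. Each row then needs its own group. □

**Theorem 3.** *Under the assumptions of Section II, and for $0<\varepsilon\le1$, the screened model has at most $2(15(r+1)/\varepsilon)^{2r+2}$ flow constraints per time slot. It satisfies (8) for every real $\Delta$, for UC and for its continuous, RLT and strengthened SDP relaxations.*

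*Proof.* The count follows from Theorem 2. The first inclusion in (8) holds because screening only deletes constraints.

Fix a flow constraint and omit its time index. Let $\phi(\mathbf p)$ be its slack. Let $\phi^*(\mathbf p)$ be the slack of the retained constraint with the same group, sign and time slot. Write $\mathbf h$ and $\mathbf h^*$ for their rows. The selection rule gives $\phi\ge\phi^*$ at $\mathbf p_{\max}/2$, for every $\Delta$. Therefore, on the box $0\le\mathbf p\le\mathbf p_{\max}$,
$$\phi(\mathbf p)-\phi^*(\mathbf p)\ge-\big|(\mathbf h-\mathbf h^*)^\top\mathbf C_g(\mathbf p-\mathbf p_{\max}/2)\big|\ge-\frac S2\|\mathbf h-\mathbf h^*\|\ge-\frac{\varepsilon S}2.$$

The affine function $\phi+\varepsilon S/2-\phi^*$ is thus nonnegative on the box. Expanding it around a minimizing corner expresses it as a nonnegative combination of the functions $1$, $p_i$ and $p_{i;\max}-p_i$. These are in turn nonnegative combinations of the slacks in (1):
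$$1=x_i+(1-x_i),\qquad p_i=(p_i-p_{i;\min}x_i)+p_{i;\min}x_i,$$
$$p_{i;\max}-p_i=(p_{i;\max}x_i-p_i)+p_{i;\max}(1-x_i).$$

Let $(\mathbf M^{\rm s},\mathbf m^{\rm s})$ describe the screened linear constraints at $\Delta$. Let $(\mathbf M^+,\mathbf m^+)$ describe the full linear constraints at $\Delta+\varepsilon S/2$. We have shown that
$$\mathbf M^+=\mathbf Q\mathbf M^{\rm s},\qquad\mathbf m^+=\mathbf Q\mathbf m^{\rm s}$$
for some matrix $\mathbf Q\ge0$. This proves the second inclusion for UC and its continuous relaxation.

If $\mathbf Y$ is the left side of (3) for the screened model, then the left side for the full model is $\mathbf Q\mathbf Y\mathbf Q^\top$. This matrix is entrywise nonnegative whenever $\mathbf Y$ is. The diagonal and semidefinite constraints are the same in both models, which completes the proof. □

**Theorem 4.** *For every even $n_g$, there is a feasible instance with $t_0=1$ and $r=0$ that contains $\lfloor e^{n_g/128}\rfloor$ lines with the following property. If the limits of any one of these lines are omitted, some integer schedule satisfies all remaining constraints and loads that line to more than twice its rating.*

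*Proof.* Draw $K=\lfloor e^{n_g/128}\rfloor$ independent vectors $(\mathbf y,-\mathbf y)$, with $\mathbf y$ uniform on $\{-1,1\}^{n_g/2}$. By Hoeffding's inequality, a given pair violates the inequality in (9) with probability at most $2e^{-n_g/64}$. Since $K(K-1)e^{-n_g/64}<1$, a suitable set $\Sigma$ of size $K$ exists.

Build the network of Section IV-C and switch on all generators. Let $\mathbf z=\mathbf p-\mathbf 1\in[-1,1]^{n_g}$ be the net injection, and let $\boldsymbol\theta$ be the angles at the generator buses. The choice $\mathbf z=0$ is feasible.

By (F1), no flow exceeds $n_g$ in absolute value. Hence $\boldsymbol\theta$ is bounded independently of $\gamma$, and the maximum principle gives the same bound at the added buses. The added lines carry $O(\gamma)$ units, so $\boldsymbol\theta\to\mathbf z$ as $\gamma\to0$.

Let $D$ be the angle difference across $\ell_{\boldsymbol\sigma}$. Subtracting the conservation equations at its two ends gives $(n_g/2+2)D=\boldsymbol\sigma^\top\boldsymbol\theta$. Its flow divided by its rating is therefore $3\boldsymbol\sigma^\top\boldsymbol\theta/n_g$.

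Take $\mathbf z=\boldsymbol\sigma$, which satisfies power balance. As $\gamma\to0$, this ratio tends to $3$ on $\ell_{\boldsymbol\sigma}$. By (9), its limit has absolute value at most $3/4$ on every other line $\ell_{\boldsymbol\sigma'}$. Since $\Sigma$ is finite, one sufficiently small $\gamma$ works for all $\boldsymbol\sigma\in\Sigma$. □
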